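\documentclass{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{url}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Separation Strength and Instance Optimality in OA]{Separation Strength, Smoothness, and Instance Optimality in Outer Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The outer approximation algorithm for convex mixed-integer nonlinear programs can cycle when a subproblem violates a constraint qualification or is solved inexactly. Tamm and Kronqvist analysed extended cutting planes as a fallback, but doubted that the resulting number of iterations can be bounded. We bound the number of iterations in terms of the best outer approximation of the given instance, under a condition that we call sufficient separation: each constraint violated by at least $\eps$ receives a cut that keeps a fixed fraction of the violation, and this cut is retained. Suppose that each constraint depends on $r$ affine forms, and that some $K$ cuts prove a lower bound at feasibility tolerance $\eps$. For real-analytic constraints, the algorithm then proves this bound in $O(K\log(1/\eps))$ iterations. The constant is exponential in $r$, and otherwise depends only on the fraction, the individual constraint functions and the ranges of their arguments. If only the derivatives of order $\nu-1$ are Lipschitz and $r\geq2$, the logarithm becomes $\eps^{-(r-1)/(2\nu)}$. Both orders are sharp, and neither needs a constraint qualification or accurate nonlinear subproblems. Up to a factor linear in the dimension, $K$ can be replaced by the size of any nonlinear branch-and-bound tree that proves the same bound at the same tolerance. Classical outer approximation has no such guarantee, even with exact subproblems that satisfy Slater's condition. Finally, for convex integer polynomials of fixed degree in a fixed number of continuous variables, a fallback that cuts all violated constraints repeats each suboptimal assignment at most linearly often in the bit size of the data.
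\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}
Many solvers for convex mixed-integer nonlinear programming (MINLP) replace the nonlinear constraints by linear cuts and solve a sequence of mixed-integer linear programs (MILPs); see \cite{review} for a survey. The methods differ mainly in where they linearize. The outer approximation (OA) algorithm \cite{duran,fletcher} fixes the integer variables and linearizes at the solution of a nonlinear programming (NLP) subproblem. The extended cutting plane (ECP) algorithm \cite{westerlund}, which goes back to Kelley \cite{kelley}, linearizes at the MILP solution. The extended supporting hyperplane (ESH) algorithm \cite{esh} finds its point by a line search.

The OA algorithm stops as soon as an integer assignment reappears, provided that the NLP subproblems satisfy a constraint qualification and are solved exactly. Tamm and Kronqvist \cite{tamm} showed how it can cycle when either assumption fails. They proved that adding ECP cuts at repeated assignments restores finite convergence if the two assumptions hold at the optimal assignments. Their proof uses compactness, and they doubted that a bound on the number of iterations can be found. They also observed that a cut may separate the MILP solution and still be too weak to be useful.

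This raises a more general question. What must a cut achieve for the algorithm to make progress, and how much can be lost by not linearizing at the best points? A worst-case bound cannot answer it, because some instances need exponentially many cuts however the cuts are chosen \cite{hijazi}. We therefore compare a run of the algorithm with the smallest set of cuts that would have proved the same lower bound for the same instance.

In this paper, we show that a test using one function value per constraint gives such a guarantee. We ask that each violated constraint receives a cut whose violation at the MILP solution is at least a fraction $\eta$ of the violation of the constraint. An ECP cut always passes this test. Suppose that $K$ cuts, chosen with full knowledge of the instance, prove a lower bound at feasibility tolerance $\eps$. If the constraints are convex polynomials of degree at most $d$, each in $r$ affine forms and bounded above by $G$, then our main result, Theorem~\ref{thm:main}, shows that the algorithm reaches this bound after at most
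\[
    (48d^2/\eta)^r\,K\,\log_2(2G/\eps)
\]
rounds of cuts. This holds for any numbers of variables and constraints, any tie-breaking, and any errors in the NLP solutions. In this sense the algorithm is instance optimal up to a logarithmic factor when $r$ and $d$ are bounded. The logarithmic factor persists for all real-analytic constraints, with a constant that depends on the functions, and we find the exact order that replaces it for finitely smooth constraints. The theorem also compares the algorithm with every nonlinear branch-and-bound tree. In contrast, the exact OA algorithm can need arbitrarily many iterations when $r=3$, $d=2$, $K=1$ and $G/\eps=2$.

Earlier work gives guarantees of other kinds. For continuous problems in $n$ variables, a packing argument bounds the iterations of Kelley's method by $O(\eps^{-n})$ \cite[Prop.~1]{lan}, and geometric rates for cutting plane methods are known under strong convexity or related regularity assumptions \cite{wolfe,topkis}. Inexact subproblems in OA are handled in \cite{li,coey} by modifying or scaling the cuts with dual information. The size of optimality certificates is studied in \cite{helly,halbig}, and worst-case oracle complexity in \cite{information}. We are not aware of a published bound that relates the iterations of these algorithms to the smallest certificate of the instance.

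Several of our tools come from elsewhere. Conditions on the depth of a cut are classical in convergence proofs \cite{eaves}. Charging the iterations to the members of an optimal solution, one scale at a time, is the method used for online piercing of fat objects by De et al.\ \cite{de}. General online covering algorithms \cite{alon} could also be used to select cuts, but they would keep weights on a discretization of all possible cuts, whereas our results concern the cuts that solvers already generate. We further use a Bernstein-type inequality for analytic families, in the spirit of \cite{roytwarf}, and Dudley's method for approximating convex bodies \cite{dudley}.

Section~\ref{sec:background} states the problem and a running example. Section~\ref{sec:strength} defines sufficient separation, and Section~\ref{sec:certificates} defines the certificates with which we compare. Section~\ref{sec:smoothness} introduces the smoothness classes and gives examples that limit what can be proved. The theorems are proved in Section~\ref{sec:theory}, and Section~\ref{sec:conclusion} concludes.

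\section{Background}\label{sec:background}
The problems in this paper are written as
\begin{equation}\label{eq:P}\tag{$P$}
    \begin{array}{rl}
        \min & f(z) = c^\top z \\
        \text{s.t.} & g_i(z) := \phi_i(A_i z) \leq 0, \quad i = 1,\dots,p, \\
                    & z = (x,y) \in \Zc,\ y \in \Y.
    \end{array}
\end{equation}
Here $\Zc\subset\R^{n+m}$ is a polytope, $\Y\subset\Z^m$ is finite, $A_i\colon\R^{n+m}\to\R^r$ is an affine map, and $\phi_i\colon\R^r\to\R$ is convex. One can always take $r=n+m$, but $r$ is often much smaller. For instance, the constraint $\exp(a^\top z)\leq b^\top z$ has $r=2$ however dense $a$ and $b$ are.

We fix polytopes $Q_i\supset A_i(\Zc)$, a number $G>0$ with $\phi_i\leq G$ on $Q_i$ for every $i$, and a tolerance $\eps\in(0,G]$. A function such as $-\log$, which is defined and convex only near $Q_i$, is first extended to $\R^r$ as the supremum of its tangents over a compact neighbourhood of $Q_i$.

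Let $\Lc=\{(x,y)\in\Zc\colon y\in\Y\}$. We write NLP($y$) for \eqref{eq:P} with $y$ fixed, $v(y)$ for its optimal value, and $f^*$ for the optimal value of \eqref{eq:P}. The value of an infeasible problem is $+\infty$. The set of assignments that occur in optimal solutions is $\Y^*$.

A \emph{cut} for $g_i$ is a function $\ell=\lambda\circ A_i$, where $\lambda$ is affine and $\lambda\leq\phi_i$ on $\R^r$. Every feasible point satisfies $\ell(z)\leq0$. The main example is the gradient cut at a point $a$,
\[
    \ell(z)=g_i(a)+\nabla g_i(a)^\top(z-a),
\]
where a subgradient is used if $g_i$ is not differentiable. The MILP subproblem minimizes $f$ over $\Lc$ subject to the cuts collected so far, and its solution in iteration $k$ is $z^k=(x^k,y^k)$. An ECP cut takes $a=z^k$. An OA cut takes $a$ from NLP($y^k$), or from the associated feasibility problem \cite{fletcher}.

\subsection{Running example}
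We take the disk of \cite{tamm} and change the objective so that the two assignments are nearly tied. For a positive integer $\tau$ and $\omega=2^{-\tau}$, consider
\begin{equation}\label{eq:running}
    \begin{array}{rl}
        \min & -x-(1-\omega)y \\
        \text{s.t.} & x^2+y^2-1\leq0, \\
                    & x\in[-1,1],\ y\in\{0,1\}.
    \end{array}
\end{equation}
The optimal solution is $(1,0)$, with $f^*=-1$. The only feasible point with $y=1$ is $(0,1)$, and NLP($1$) has no Lagrange multiplier there. The MILP subproblem prefers $y=1$ as long as the cuts admit a point $(x,1)$ with $x>\omega$.

\section{Separation strength}\label{sec:strength}
This section introduces the condition that replaces constraint qualifications and exact subproblems in our analysis.

If $g_i(z)>0$, we call $\ell(z)/g_i(z)$ the \emph{strength} at $z$ of a cut $\ell$ for $g_i$. The strength is at most $1$, and the cut separates $z$ exactly when its strength is positive. For a constraint $g(z)=\|z\|^2-1$, the gradient cut at $a$ has strength $1-\|z-a\|^2/g(z)$. The separating points $a$ thus form the ball around $z$ found in \cite[Sec.~5]{tamm}, and a lower bound on the strength confines $a$ to a smaller concentric ball.

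\begin{definition}\label{def:sufficient}
Let $\eta\in(0,1]$, and let $z^1,z^2,\dots$ be a finite or infinite sequence in $\Zc$. Iteration $j$ has \emph{sufficient separation} if, for every $i$ with $g_i(z^j)\geq\eps$, there is a cut $\ell$ for $g_i$ such that
\begin{equation}\label{eq:sufficient}
    \ell(z^j)\geq\eta\,g_i(z^j)
    \qquad\text{and}\qquad
    \ell(z^k)\leq\eta\eps/2\quad\text{for all }k>j.
\end{equation}
\end{definition}

The second inequality says that the cut is retained and is enforced up to a tolerance. The definition does not ask the iterates to be optimal for anything. It therefore also covers points found by heuristics or within a single search tree.

ECP cuts have strength $1$. Any OA implementation can thus be given sufficient separation by a safeguard: evaluate the new cuts at $z^k$, and add an ECP cut for each violated constraint that has no cut of strength at least $\eta$. We call this the \emph{safeguarded algorithm} and state it in Appendix~\ref{app:algorithm}. The test is valid whatever point the NLP solver returns.

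ESH cuts also qualify if each violated constraint gets its own line search. Suppose that $g_i(z^0)\leq-\sigma<0$ with $z^0\in\Zc$, and that $g_i$ vanishes at $z^0+t(z-z^0)$ with $0<t<1$. By convexity, the gradient cut there has value at least $\sigma(1-t)$ at $z$. If $g_i$ is $L$-Lipschitz on $\Zc$, its strength is therefore at least $\sigma/(L\operatorname{diam}\Zc)$.

\begin{example}\label{ex:halving}
In \eqref{eq:running}, the first MILP solution is $(1,1)$. The OA cut at $(0,1)$ is $y\leq1$. It has strength $0$, and the OA algorithm cycles. The ECP cut at $(a,1)$ with $a>0$ reduces to $x\leq a/2$ when $y=1$. The safeguarded algorithm therefore returns $(2^{-j},1)$ for $j=0,\dots,\tau-1$ before its lower bound reaches $f^*$. The single gradient cut at $(\omega,1)$ would have been enough, since its value is at least $\omega^2$ at every point $(x,1)$ with $x\geq\omega$.
\end{example}

\section{Certificates}\label{sec:certificates}
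In Example~\ref{ex:halving}, the algorithm used $\tau$ cuts where one would have sufficed. We now define the corresponding benchmark for a general instance.

For $B\subset\Zc$, let $K_\eps(B)$ be the least number of cuts such that every $z\in B$ has $\ell(z)\geq\eps$ for one of them. The main case is
\[
    \Lc_\beta=\{z\in\Lc\colon f(z)<\beta\}.
\]
Then $K_\eps(\Lc_\beta)$ is the size of the smallest outer approximation that proves the lower bound $\beta$ when violations below $\eps$ are accepted. No method based on such cuts, however it finds its linearization points, can prove the bound at this tolerance with fewer cuts. The choice $\beta=+\infty$ corresponds to proving infeasibility.

A second benchmark makes no reference to cuts. We call a convex set $W\subset\Zc$ \emph{$\eps$-infeasible} if $\max_i g_i(z)\geq\eps$ for all $z\in W$. Let $\chi_\eps(B)$ be the least number of $\eps$-infeasible convex sets that cover $B$. Both numbers are $+\infty$ if no finite family exists. Since the sets $\{z\in\Zc\colon\ell(z)\geq\eps\}$ are $\eps$-infeasible, we have $\chi_\eps(B)\leq K_\eps(B)$.

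The leaves of a nonlinear branch-and-bound tree are convex subsets of $\Zc$ that cover $\Lc$. The tree proves the bound $\beta$ at tolerance $\eps$ if no leaf, with integrality relaxed, contains a point with $f(z)<\beta$ and $\max_i g_i(z)<\eps$. The intersections of its leaves with $\{f<\beta\}$ are then $\eps$-infeasible. Hence every such tree has at least $\chi_\eps(\Lc_\beta)$ leaves, whatever disjunctions it uses.

The next example shows that exact subproblems and Slater's condition do not keep the OA algorithm close to these benchmarks. Like the example in \cite{hijazi}, it uses assignments in convex position.

\begin{example}\label{ex:exactOA}
Let $N\geq1$, $\sigma=1/(8N)$ and
\[
    \Y=\{(j,j^2,0)\colon j=1,\dots,N\}\cup\{(0,0,1)\}.
\]
Consider
\[
    \begin{array}{rl}
        \min & -x-3Ny_3 \\
        \text{s.t.} & x^2+y_1^2-y_2-\sigma^2\leq0, \\
                    & 0\leq x\leq4N(1-y_3),\ y\in\Y.
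    \end{array}
\]
We take $\Zc$ to be the convex hull of $\Lc$ and $Q_1$ its projection, so that $r=3$ and $G=16N^2$ are valid. Every NLP subproblem has the Slater point $x=0$. The assignment $(0,0,1)$ is optimal with $f^*=-3N$, and all other subproblems have the solution $x=\sigma$. The gradient cut at $(a,j,j^2,0)$, evaluated at $(x,k,k^2,0)$, equals
\[
    2ax-a^2-\sigma^2-(k-j)^2.
\]

For an OA cut, $a=\sigma$ and $2\sigma x\leq1$, so no point with $k\neq j$ is removed. A cut at the optimal solution removes nothing. The lower bound therefore stays at $-4N$ until all $N$ suboptimal assignments have been visited. None of them is repeated, so a fallback that waits for a repetition does not help.

The cut with $a=3N$ and $j=1$ has value at least $8N^2$ on $\Lc_{f^*}$. Thus $K_\eps(\Lc_{f^*})=1$ for $\eps=G/2$. The first ECP cut has $a=4N$ and gives $x\leq17N/8$ for every $k$, after which the MILP subproblem returns the optimal solution. The OA cuts have strength $2\sigma/(4N+\sigma)<1/(16N^2)$, so for fixed $\eta$ and large $N$ the safeguard adds this ECP cut at once.
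\end{example}

The set $\Y$ in this example can be modelled with $O(\log N)$ binary variables, by expanding $y_1$ in binary and linearizing the products in $y_1^2$. The number of OA iterations is then exponential in the number of binary variables.

\section{Smoothness}\label{sec:smoothness}
Although a gradient cut uses only first derivatives, the distance from the benchmark turns out to depend on higher ones. We consider three cases.
\begin{enumerate}[(i)]
    \item Each $\phi_i$ is a convex polynomial of degree at most $d$, where $d\geq1$.
    \item Each $\phi_i$ is real analytic on a neighbourhood of $Q_i$.
    \item We have $r\geq2$, and each $\phi_i$ has Lipschitz derivatives of order $\nu-1$ on a neighbourhood of $Q_i$, where $\nu\geq1$ is an integer.
\end{enumerate}
Case (ii) contains the convex constraints written with arithmetic operations, exponentials, logarithms and powers, as long as the bounds keep the arguments away from singularities. Case (iii) contains the $C^\nu$ functions, and for $\nu=1$ it contains all convex functions on $\R^r$.

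The examples below show what any general bound must allow for. Each lists points $a_1,\dots,a_N$ such that every point satisfies the cuts generated at the earlier ones. With $f=0$, the MILP subproblems may return these points in order. Ties are not essential: we can let $y$ range over the unit vectors, impose $x=\sum_jy_ja_j$, and minimize $\sum_jjy_j$. Examples~\ref{ex:smooth}--\ref{ex:mostviolated} are variations on Nemirovski's examples for Kelley's method; see \cite[Sec.~3.3]{nesterov} and \cite[Ch.~XV]{hul}.

\begin{example}\label{ex:log}
Example~\ref{ex:halving} has $K_\eps(\Lc_{f^*})=1$ for $\eps=\omega^2$ and takes $\frac12\log_2(1/\eps)$ iterations. This loss is not special to ECP cuts. Consider any deterministic rule that chooses one cut per iteration from the constraint function and the arguments at which it has been violated so far. Let $\phi(x)=x_1^2-x_2$ and $Q=[-1,1]^2$. Every cut is dominated by a tangent $2ax_1-a^2-x_2$, whose value at the point $(b,b^2-R^2)$ is $R^2-(a-b)^2$. The tangent separates this point only if $a$ lies in the interval $(b-R,b+R)$.

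Start with the interval $(-1,1)$. After each cut, pass to an open half of the current interval that does not contain $a$. The corresponding points satisfy all earlier cuts. Yet the tangent at the centre of the $N$th interval has value at least $4^{1-N}$ at each of the first $N$ points. Every such rule therefore loses a factor of order $\log(1/\eps)$.
\end{example}

\begin{example}\label{ex:smooth}
Let $r\geq2$, $\eps\leq1$ and
\[
    \phi(x)=\max\{\|x\|^2-1,0\}^\nu+\eps,\qquad Q=[-2,2]^r.
\]
This function is in case (iii), with bounds that are uniform in $\eps$. The single cut at the origin has the constant value $\eps$ and proves infeasibility. Put $\sigma=\eps^{1/\nu}$. For $a$ and $a'$ on the sphere $\|x\|^2=1+\sigma$, the ECP cut at $a$ has the value
\[
    2\eps-\nu\sigma^{\nu-1}\|a-a'\|^2
\]
at $a'$, which is nonpositive if $\|a-a'\|^2\geq2\sigma$. The sphere contains $\Omega(\sigma^{-(r-1)/2})$ points that are pairwise this far apart. The ECP algorithm can thus take $\Omega(\eps^{-(r-1)/(2\nu)})$ iterations.
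\end{example}

\begin{example}\label{ex:dimension}
Let $\phi(x)=\|x\|^2+r/3$ and $Q=[-1,1]^r$, with $\eps=r/3$ and $G=4\eps$. Again the cut at the origin suffices. The ECP cut at a vertex of $Q$ has the value $4r/3-4H$ at a vertex at Hamming distance $H$. By Hoeffding's inequality, at most a fraction $e^{-r/18}$ of the vertices lie within Hamming distance $r/3$ of a given one. A greedy choice therefore gives a run of at least $e^{r/18}$ iterations. The dependence on $r$ must be exponential even for quadratics.
\end{example}

\begin{example}\label{ex:mostviolated}
It is not enough to cut only the most violated constraint. Take the constraints $t^2+\eps\leq0$ and $\|x\|^2-1\leq0$ for $(x,t)\in[-2,2]^{r+1}$, with $r\geq2$ and $\eps\leq1$. One cut proves infeasibility. At the points with $t=0$ and $\|x\|^2=1+2\eps$, the second constraint is the most violated. Its cut at $x=a$ has the value $2\eps-\|a-a'\|^2$ at another such point $x=a'$. This allows $\Omega(\eps^{-(r-1)/2})$ iterations although both constraints are quadratic.
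\end{example}

\section{Theoretical results}\label{sec:theory}
We first prove that the losses in Examples~\ref{ex:log} and~\ref{ex:smooth} are, in their dependence on $\eps$, the worst that can occur under sufficient separation. We then apply this to termination and to the fallback scheme of \cite{tamm}.

\subsection{Comparison with the best certificate}
The idea is to charge each iteration to a cut of the best certificate that the iterate violates. Where that cut is violated, its constraint is positive. Among the iterates charged to it, those with violation at most $h$ therefore span a convex set on which the constraint lies between $0$ and $h$. The first lemma shows that a separating cut cannot be steep across such a set, however thin the set is.

\begin{lemma}\label{lem:slope}
Let $\phi=\phi_i$, $Q=Q_i$ and $0<h\leq G$. Suppose that $u,u'\in Q$ and that $0\leq\phi\leq h$ on the segment between them. Let $\lambda\leq\phi$ be affine with $\lambda(u)\geq0$. Then
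\[
    \lambda(u)-\lambda(u')\leq\Lambda h,
\]
where $\Lambda=3d^2$ in case (i), $\Lambda=C$ in case (ii), and $\Lambda=C(G/h)^{1/\nu}$ in case (iii). In case (ii), the constant $C\geq1$ depends only on $\phi$ and $Q$. In case (iii), $C\geq1$ depends only on $\nu$, $G$, $Q$, the neighbourhood and the Lipschitz constant.
\end{lemma}
\begin{proof}
Put $\psi(t)=\phi(u+t(u'-u))$. For every $\rho>0$,
\[
    \psi(-\rho)\geq\lambda(u)+\rho\bigl(\lambda(u)-\lambda(u')\bigr)\geq\rho\bigl(\lambda(u)-\lambda(u')\bigr).
\]
It is therefore enough to find $\rho>0$ with $\psi(-\rho)\leq\rho\Lambda h$. We use the extremal property of the Chebyshev polynomials $T_d$ \cite{rivlin}: a real polynomial $\pi$ of degree at most $d$ with $|\pi|\leq1$ on $[0,1]$ satisfies $|\pi(-\rho)|\leq T_d(1+2\rho)$.

\emph{Case (i).} Take $\rho=d^{-2}$. Since $1+2\rho\leq\cosh(2/d)$, we have $T_d(1+2\rho)\leq\cosh2$. The extremal property applied to $2\psi/h-1$ gives $\psi(-\rho)\leq h(1+\cosh2)/2\leq3h$.

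For the other two cases, choose $\rho_0\in(0,1]$ so small that $u+t(u'-u)$ lies in the given open neighbourhood of $Q$ for all $u,u'\in Q$ and $t\in[-\rho_0,1]$.

\emph{Case (ii).} The functions
\[
    E(u,u')=\psi(-\rho_0)^2,\qquad F(u,u')=\int_0^1\psi(t)^2\,dt
\]
are real analytic near $Q\times Q$. We claim that $E\leq C_0F$ on $Q\times Q$ for some $C_0$. Under the assumptions of the lemma, this gives $\psi(-\rho_0)\leq\sqrt{C_0}\,h$, as required.

Suppose that the claim is false. By compactness, the semianalytic set
\[
    S=\{(u,u',\mu)\in Q\times Q\times\R\colon E(u,u')>0,\ F(u,u')=\mu E(u,u')\}
\]
then has a point with $\mu=0$ in its closure. The curve selection lemma \cite{lojasiewicz} states that a point in the closure of a semianalytic set is the value at $s=0$ of a real-analytic curve that lies in the set for small $s>0$. Let $(u(s),u'(s),\mu(s))$ be such a curve, with $\mu(0)=0$, and put
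\[
    H(s,t)=\phi\bigl(u(s)+t(u'(s)-u(s))\bigr).
\]
This function is analytic near $\{0\}\times[-\rho_0,1]$, and $H(s,-\rho_0)\neq0$ for small $s>0$. Hence there is a least integer $l\geq0$ for which $H_0(t)=\partial_s^lH(0,t)/l!$ is not identically zero on $[-\rho_0,1]$. By Taylor's theorem, $s^{-l}H(s,t)\to H_0(t)$ uniformly on this interval as $s\downarrow0$. Since $H_0$ is analytic, it is not identically zero on $[0,1]$. Along the curve we thus have
\[
    s^{-2l}F\to\int_0^1H_0(t)^2\,dt>0,
    \qquad
    s^{-2l}\mu E\to\mu(0)H_0(-\rho_0)^2=0.
\]
This contradicts $F=\mu E$ and proves the claim.

\emph{Case (iii).} There is an $L$, independent of $u$ and $u'$, such that $\psi^{(\nu-1)}$ is $L$-Lipschitz on $[-\rho_0,1]$. Take $\rho=\rho_0(h/G)^{1/\nu}$, and let $\pi$ be the Taylor polynomial of $\psi$ at $0$ of degree $\nu-1$. On $[-\rho,\rho]$ we have $|\psi-\pi|\leq L\rho^\nu\leq Lh/G$. Hence $|\pi|\leq(1+L/G)h$ on $[0,\rho]$. The extremal property, rescaled to this interval, gives
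\[
    \psi(-\rho)\leq\bigl(T_{\nu-1}(3)(1+L/G)+L/G\bigr)h.
\]
Division by $\rho h$ gives the stated form of $\Lambda$.
\end{proof}

The second lemma turns a bound on steepness into a bound on the number of cuts. Its second part is needed to obtain the sharp exponent in case (iii).

\begin{lemma}\label{lem:packing}
Let $0<\alpha\leq1\leq\Lambda$. Suppose that $u_1,\dots,u_N$ and $w_1,\dots,w_N$ in $\R^r$ satisfy
\begin{equation}\label{eq:packing}
    \begin{aligned}
        -1\leq w_j^\top(u_j-u_k)&\leq\Lambda &&\text{for all }j,k,\\
        w_j^\top(u_j-u_k)&\geq\alpha &&\text{for }j<k.
    \end{aligned}
\end{equation}
\begin{enumerate}[(a)]
    \item We have $N\leq(4\Lambda/\alpha)^r$.
    \item If $r\geq2$, then $N\leq C\Lambda^{(r-1)/2}$, where $C$ depends only on $r$ and $\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $N\geq2$. Let $T$ be the convex hull of the $u_j$. By \eqref{eq:packing},
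\begin{equation}\label{eq:range}
    -1\leq w_j^\top(u_j-u)\leq\Lambda\qquad\text{for all }u\in T.
\end{equation}

(a) Let $\theta=\alpha/(4\Lambda)\leq1/4$, and consider the subsets $(1-\theta)u_j+\theta T$ of $T$. If the subsets with indices $j<k$ meet, then $(1-\theta)(u_j-u_k)=\theta(u'-u)$ for some $u,u'\in T$. Multiplying by $w_j^\top$ and using \eqref{eq:range} gives $3\alpha/4\leq\theta(\Lambda+1)\leq\alpha/2$, which is false. The subsets are therefore disjoint. Comparing volumes in the affine hull of $T$ gives $N\leq\theta^{-\dim T}\leq\theta^{-r}$.

(b) Constants in this part depend only on $r$ and $\alpha$. The conditions \eqref{eq:packing} are preserved by an invertible affine change of the $u_j$ together with the dual change of the $w_j$. By John's ellipsoid theorem, we may thus assume that $T$ lies in the unit ball and contains the ball of radius $1/r$ about the origin in its linear span. We may also project the $w_j$ onto this span. Then \eqref{eq:range} gives $2\|w_j\|/r\leq\Lambda+1$, so $\|w_j\|\leq r\Lambda$.

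The indices with $\|w_j\|<1$ satisfy \eqref{eq:packing} with $2$ in place of $\Lambda$. By (a), there are $O(1)$ of them. Now fix $R\in\{1,2,4,\dots\}$ with $R\leq r\Lambda$, and consider the indices with $R\leq\|w_j\|<2R$. Put $e_j=w_j/\|w_j\|$ and $b_j=u_j+e_j$. By \eqref{eq:range},
\begin{equation}\label{eq:normal}
    e_j^\top(u-u_j)\leq1/R\qquad\text{for all }u\in T.
\end{equation}
Hence $1-1/R\leq\operatorname{dist}(b_j,T)\leq1$.

Partition $\R^r$ into cubes of side $R^{-1/2}$. Each cube that contains some $b_j$ lies in the shell
\[
    \bigl\{b\colon|\operatorname{dist}(b,T)-1|\leq(1+\sqrt r)R^{-1/2}\bigr\}.
\]
By Steiner's formula, the volume of the $t$-neighbourhood of $T$ is a polynomial in $t\geq0$, and its coefficients are $O(1)$ because $T$ lies in the unit ball. The shell therefore has volume $O(R^{-1/2})$ if $(1+\sqrt r)R^{-1/2}<1$. Otherwise $R=O(1)$ and the same estimate is trivial. It follows that the $b_j$ occupy $O(R^{(r-1)/2})$ cubes.

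If $b_j$ and $b_k$ lie in the same cube, then
\[
    4(e_j-e_k)^\top(u_j-u_k)\leq\|b_j-b_k\|^2\leq r/R.
\]
Together with \eqref{eq:normal} for the index $k$, this gives
\[
    e_j^\top(u_j-u_k)=(e_j-e_k)^\top(u_j-u_k)+e_k^\top(u_j-u_k)\leq\frac{r}{4R}+\frac1R.
\]
Thus the indices in one cube satisfy \eqref{eq:packing} with $r+2$ in place of $\Lambda$, and by (a) there are $O(1)$ of them. Summing $O(R^{(r-1)/2})$ over the powers of two $R\leq r\Lambda$ proves (b).
\end{proof}

The third lemma relates the two benchmarks. It combines Helly's theorem with the argument used for infeasible subproblems in \cite[Lemma~1]{fletcher}. No constraint qualification is involved.

\begin{lemma}\label{lem:cover}
If $W$ is a nonempty $\eps$-infeasible convex set, then $K_\eps(W)\leq\min\{p,\dim W+1\}$.
\end{lemma}
\begin{proof}
The closure of $W$ is also $\eps$-infeasible, so we may assume that $W$ is compact. Let $a$ minimize the finite convex function $\bar g=\max_ig_i$ over $W$, and let $I=\{i\colon g_i(a)=\bar g(a)\}$. Some subgradient $\xi$ of $\bar g$ at $a$ satisfies $\xi^\top(z-a)\geq0$ on $W$. It is a convex combination $\sum_{i\in I}\mu_i\xi_i$ with $\xi_i\in\partial g_i(a)$. The cuts $\ell_i(z)=g_i(a)+\xi_i^\top(z-a)$ then satisfy
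\[
    \sum_{i\in I}\mu_i\ell_i(z)\geq\bar g(a)\geq\eps\qquad\text{for all }z\in W.
\]
Hence the convex sets $\{z\in W\colon\ell_i(z)<\eps\}$, $i\in I$, have no common point. By Helly's theorem in the affine hull of $W$, the same is true for at most $\dim W+1$ of them.
\end{proof}

We can now state and prove the main theorem.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:P}, any sequence $z^1,z^2,\dots$ in $\Zc$, and any set $B\subset\Zc$. The number of iterations $j$ with sufficient separation and $z^j\in B$ is at most
\[
    \Phi(\eps)\,K_\eps(B)\leq\min\{p,n+m+1\}\,\Phi(\eps)\,\chi_\eps(B),
\]
where
\[
    \Phi(\eps)=
    \begin{cases}
        (48d^2/\eta)^r\log_2(2G/\eps) & \text{in case (i)},\\[2pt]
        (C/\eta)^r\log_2(2G/\eps) & \text{in case (ii)},\\[2pt]
        C\,(G/\eps)^{(r-1)/(2\nu)} & \text{in case (iii)}.
    \end{cases}
\]
Here $C=\max_iC_i$. In case (ii), $C_i$ depends only on $\phi_i$ and $Q_i$. In case (iii), it depends only on $r$, $\nu$, $\eta$, $G$, $Q_i$, and the neighbourhood and Lipschitz constant of $\phi_i$.
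\end{theorem}
\begin{proof}
The inequality between the two bounds follows by applying Lemma~\ref{lem:cover} to each set in a cover of $B$. For the first bound, fix a cut $\ell^*=\lambda^*\circ A_i$ for some $g_i$. It is enough to show that at most $\Phi(\eps)$ iterations with sufficient separation have $\ell^*(z^j)\geq\eps$.

Each such iteration satisfies $\eps\leq g_i(z^j)\leq G$. Hence
\begin{equation}\label{eq:level}
    h/2<g_i(z^j)\leq h
\end{equation}
for one of the levels $h=2^{-t}G$, where $t$ is an integer with $0\leq t\leq\log_2(G/\eps)$. There are at most $\log_2(2G/\eps)$ levels.

Fix a level, and take any $N$ of the iterations that belong to it, in their original order. Let $u_1,\dots,u_N\in Q_i$ be the images of their iterates under $A_i$. Let $\lambda_j\circ A_i$ be the cuts for $g_i$ given by Definition~\ref{def:sufficient}. On the convex hull of the $u_j$ we have $\phi_i\geq\lambda^*\geq\eps$, and we have $\phi_i\leq h$ by convexity. Since $\lambda_j(u_j)\geq0$ and $\lambda_j(u_k)\leq\phi_i(u_k)\leq h$, Lemma~\ref{lem:slope} gives
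\[
    -h\leq\lambda_j(u_j)-\lambda_j(u_k)\leq\Lambda h\qquad\text{for all }j,k.
\]
For $j<k$, we get from \eqref{eq:sufficient} and \eqref{eq:level} that
\[
    \lambda_j(u_j)-\lambda_j(u_k)\geq\eta\,\phi_i(u_j)-\eta\eps/2\geq\eta\,\phi_i(u_j)/2\geq\eta h/4.
\]
Thus \eqref{eq:packing} holds with $w_j=\nabla\lambda_j/h$ and $\alpha=\eta/4$.

In cases (i) and (ii), $\Lambda$ does not depend on $h$, and Lemma~\ref{lem:packing}(a) gives $N\leq(16\Lambda/\eta)^r$. Multiplying by the number of levels gives $\Phi(\eps)$. In case (iii), Lemma~\ref{lem:packing}(b) gives $N=O(2^{t(r-1)/(2\nu)})$. The sum over $t$ is a geometric series of order $(G/\eps)^{(r-1)/(2\nu)}$.
\end{proof}

Taking $B=\Lc_\beta$ gives the comparison announced in the introduction.

\begin{corollary}\label{cor:bound}
Suppose that $K$ cuts prove the lower bound $\beta$ at tolerance $\eps$. Then, within $1+K\Phi(\eps)$ MILP subproblems, the safeguarded algorithm stops or obtains a lower bound of at least $\beta$. If a nonlinear branch-and-bound tree with $M$ leaves proves the bound at tolerance $\eps$, the same holds with $K=\min\{p,n+m+1\}M$. Nothing is assumed about the NLP subproblems or their solutions.
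\end{corollary}
\begin{proof}
Every completed iteration has sufficient separation, and its lower bound $f(z^k)$ is less than $\beta$ only if $z^k\in\Lc_\beta$. Apply Theorem~\ref{thm:main}.
\end{proof}

The factor $\Phi$ is determined by the constraints one at a time. It is the same for all models built from a fixed finite list of functions with arguments in fixed ranges, however many variables and constraints they have. The combinatorial difficulty of the instance enters only through $K$. The safeguard adds at most $p$ cuts per iteration, so it adds at most $p\Phi(\eps)$ times the least possible number of cuts before the bound is reached. By Examples~\ref{ex:log}--\ref{ex:dimension}, the order in $\eps$ is sharp in all three cases (for $d\geq2$ in the first), and an exponential dependence on $r$ is unavoidable.

\begin{remark}
For dense convex quadratic constraints, the usual extended formulation \cite{tawarmalani,hijazi} removes the exponential factor. Write each constraint as an affine function plus at most $n+m$ squares $(b^\top z)^2$. Replace each square by a bounded variable $t$ and add the constraint $(b^\top z)^2-t\leq0$. Then $r=d=2$. If $g_i(z)\geq\eps$ and the new linear constraints hold, some new nonlinear constraint is violated by at least $\eps/(n+m)$. An $\eps$-infeasible convex set therefore lifts to an $\eps/(n+m)$-infeasible one. Run at this tolerance on the extended formulation, the safeguarded algorithm matches every branch-and-bound tree for the original problem up to a factor that is polynomial in $n$, $m$, $p$ and $\log(2G/\eps)$, where $G$ now refers to the new constraints.
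\end{remark}

\subsection{Termination and the length of cycles}
Corollary~\ref{cor:bound} concerns the lower bound. To stop, the algorithm also needs a good solution, and this is the only place where the accuracy of the NLP solver matters. For a gap tolerance $\gamma>0$, let
\[
    B_\gamma=\bigl\{(x,y)\in\Lc\colon f(x,y)\leq\min\{f^*,\,v(y)-\gamma/2\}\bigr\}.
\]

\begin{corollary}\label{cor:termination}
Assume that, whenever NLP($y$) is feasible, the NLP solver returns an accepted solution of value at most $v(y)+\gamma/2$. Then the safeguarded algorithm solves at most $1+\Phi(\eps)K_\eps(B_\gamma)$ MILP subproblems. For all sufficiently small $\eps$, we have $K_\eps(B_\gamma)\leq(n+1)|\Y|$. No constraint qualification is needed at any assignment.
\end{corollary}
\begin{proof}
If the algorithm does not stop in iteration $k$, then $f(z^k)+\gamma<\mathrm{UBD}\leq v(y^k)+\gamma/2$. Since also $f(z^k)\leq f^*$, we have $z^k\in B_\gamma$, and Theorem~\ref{thm:main} gives the first claim. The set $B_\gamma$ is compact and contains no feasible point, so $\max_ig_i\geq\delta$ on $B_\gamma$ for some $\delta>0$. For $\eps\leq\delta$, its part with a given $y$ is an $\eps$-infeasible convex set of dimension at most $n$. Lemma~\ref{lem:cover} gives the second claim.
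\end{proof}

We finally return to exact termination and the question in \cite[Sec.~6.2]{tamm}. Assume that \eqref{eq:P} is feasible, that the constraints are differentiable, and that the MILP subproblems are solved exactly. By the \emph{fallback scheme} we mean the algorithm that adds OA cuts at the first visit to an assignment, adds ECP cuts for all violated constraints at each later visit, and keeps all cuts. The ECP algorithm recalled in \cite{tamm} cuts only the most violated constraint. Example~\ref{ex:mostviolated} is our reason for cutting all of them.

For $y\in\Y\setminus\Y^*$, let
\[
    W_y=\{(x,y)\in\Zc\colon f(x,y)\leq f^*\},\qquad
    \delta(y)=\min_{z\in W_y}\max_ig_i(z).
\]
If $W_y$ is empty, no MILP subproblem returns $y$. Otherwise $\delta(y)>0$, because $W_y$ is compact and contains no feasible point.

\begin{theorem}\label{thm:fallback}
The fallback scheme has the following properties.
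\begin{enumerate}[(a)]
    \item An assignment $y\notin\Y^*$ with $W_y\neq\varnothing$ is repeated at most $(n+1)\Phi(\delta(y))$ times, with $\eta=1$, whatever the NLP solver returns.
    \item Suppose that the constraints are convex polynomials of degree at most $d$. Suppose also that, for each fixed $y\in\Y$, the objective, the constraints and the inequalities defining $\Zc$ have integer coefficients of at most $\tau$ bits as functions of $x$. Then each $y\notin\Y^*$ is repeated $O(\tau)$ times, with a constant that depends only on $n$ and $d$.
    \item Suppose, in addition to the assumptions in (b), that for $y\in\Y^*$ the problem NLP($y$) is solved exactly and satisfies a constraint qualification at the solution found. Then the lower and upper bounds coincide after $O(\tau|\Y|)$ iterations, again with a constant that depends only on $n$ and $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
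(a) Every MILP solution with assignment $y$ lies in $W_y$, which is a $\delta(y)$-infeasible convex set of dimension at most $n$. Every repeated visit has sufficient separation with $\eta=1$, for any tolerance. The claim follows from Lemma~\ref{lem:cover} and Theorem~\ref{thm:main} with $\eps=\delta(y)$.

(b) With $y$ fixed, the cuts are affine minorants of the polynomials $g_i(\cdot,y)$. We can therefore apply the argument of (a) to the iterates with this assignment, taking $r=n$, $\phi_i=g_i(\cdot,y)$ and $Q_i=\{x\colon(x,y)\in\Zc\}$. By Cramer's rule, the vertices of this polytope have norm $2^{O(\tau)}$, so we may take $G=2^{O(\tau)}$. It remains to show that $\delta(y)\geq2^{-O(\tau)}$.

Choose $y^*\in\Y^*$. The interval $[\delta(y),\infty)$ is the set of numbers $t$ for which
\begin{multline*}
    \exists x\ \forall x'\colon\quad(x,y)\in\Zc,\quad g_i(x,y)\leq t\text{ for all }i,\quad\text{and}\\
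    \bigl[(x',y^*)\text{ is feasible}\ \Rightarrow\ f(x,y)\leq f(x',y^*)\bigr].
\end{multline*}
We use quantifier elimination in the following form \cite[Thm.~14.16]{bpr}. A formula with a bounded number of variables, whose polynomials have bounded degree and integer coefficients of $O(\tau)$ bits, is equivalent to a Boolean combination of sign conditions on integer polynomials in the free variables with coefficients of $O(\tau)$ bits. This bit bound does not depend on the number of polynomials. The endpoint $\delta(y)$ must be a root of one of the nonzero polynomials in $t$ so obtained. As $\delta(y)>0$, Cauchy's root bound gives $\delta(y)\geq2^{-O(\tau)}$.

(c) After the first visit to $y\in\Y^*$, the upper bound is $f^*$. The OA cuts then exclude all points with this assignment and a value below $f^*$ \cite[proof of Thm.~2]{fletcher}. A second visit therefore ends the run. There are at most $|\Y|$ first visits, and (b) bounds the remaining iterations.
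\end{proof}

After scaling its objective by $2^\tau$, the running example has integer data of $O(\tau)$ bits and repeats $y=1$ at least $\tau$ times. The linear dependence on $\tau$ is therefore sharp. The doubt expressed in \cite{tamm} is thus justified for bounds in terms of $|\Y|$ and the dimensions alone. For polynomial constraints with $n$ and $d$ fixed, however, the classical bound $|\Y|$ grows only by a factor proportional to the bit size.

\section{Conclusion}\label{sec:conclusion}
We have shown that the progress of the lower bound in outer approximation is controlled by the strength of the cuts at the MILP solution. Under sufficient separation, the number of iterations needed to prove a bound exceeds the size of the best certificate by at most a factor determined by the individual constraints. This factor is logarithmic in the tolerance for analytic constraints and has the exponent $(r-1)/(2\nu)$ for finitely smooth ones. Exact subproblems and Slater's condition do not give such a guarantee.

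The results suggest two changes to the fallback of \cite{tamm}. It should be triggered by a weak cut, since Example~\ref{ex:exactOA} is slow without any repeated assignment. It should also cut every violated constraint, as Example~\ref{ex:mostviolated} shows.

Our bounds count MILP subproblems and say nothing about the time needed to solve them. They require the cuts to be retained, and their constants are exponential in the number of affine forms in a constraint. The constant for general analytic functions comes from a compactness argument, and explicit values for the functions common in applications remain to be found.

\begin{thebibliography}{99}

\bibitem{alon}
N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor, \emph{The online set cover problem}, SIAM J. Comput. \textbf{39} (2009), 361--370.

\bibitem{helly}
A.~Basu, M.~Conforti, G.~Cornu\'ejols, R.~Weismantel, and S.~Weltge, \emph{Optimality certificates for convex minimization and Helly numbers}, Oper. Res. Lett. \textbf{45} (2017), 671--674.

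\bibitem{information}
A.~Basu, H.~Jiang, P.~Kerger, and M.~Molinaro, \emph{Information complexity of mixed-integer convex optimization}, Math. Program. \textbf{210} (2025), 3--45.

\bibitem{bpr}
S.~Basu, R.~Pollack, and M.-F. Roy, \emph{Algorithms in real algebraic geometry}, 2nd ed., Springer, Berlin, 2006.

\bibitem{coey}
C.~Coey, M.~Lubin, and J.~P. Vielma, \emph{Outer approximation with conic certificates for mixed-integer convex problems}, Math. Program. Comput. \textbf{12} (2020), 249--293.

\bibitem{de}
M.~De, S.~Jain, S.~V. Kallepalli, and S.~Singh, \emph{Online geometric covering and piercing}, 2024, arXiv:2305.02445.

\bibitem{dudley}
R.~M. Dudley, \emph{Metric entropy of some classes of sets with differentiable boundaries}, J. Approx. Theory \textbf{10} (1974), 227--236.

\bibitem{duran}
M.~A. Duran and I.~E. Grossmann, \emph{An outer-approximation algorithm for a class of mixed-integer nonlinear programs}, Math. Program. \textbf{36} (1986), 307--339.

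\bibitem{eaves}
B.~C. Eaves and W.~I. Zangwill, \emph{Generalized cutting plane algorithms}, SIAM J. Control \textbf{9} (1971), 529--542.

\bibitem{fletcher}
R.~Fletcher and S.~Leyffer, \emph{Solving mixed integer nonlinear programs by outer approximation}, Math. Program. \textbf{66} (1994), 327--349.

\bibitem{halbig}
K.~Halbig, L.~H\"umbs, F.~R\"osel, L.~Schewe, and D.~Weninger, \emph{Computing optimality certificates for convex mixed-integer nonlinear problems}, INFORMS J. Comput. \textbf{36} (2024), 1579--1610.

\bibitem{hijazi}
H.~Hijazi, P.~Bonami, and A.~Ouorou, \emph{An outer-inner approximation for separable mixed-integer nonlinear programs}, INFORMS J. Comput. \textbf{26} (2014), 31--44.

\bibitem{hul}
J.-B. Hiriart-Urruty and C.~Lemar\'echal, \emph{Convex analysis and minimization algorithms II}, Springer, Berlin, 1993.

\bibitem{kelley}
J.~E. Kelley, Jr., \emph{The cutting-plane method for solving convex programs}, J. Soc. Indust. Appl. Math. \textbf{8} (1960), 703--712.

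\bibitem{review}
J.~Kronqvist, D.~E. Bernal, A.~Lundell, and I.~E. Grossmann, \emph{A review and comparison of solvers for convex MINLP}, Optim. Eng. \textbf{20} (2019), 397--455.

\bibitem{esh}
J.~Kronqvist, A.~Lundell, and T.~Westerlund, \emph{The extended supporting hyperplane algorithm for convex mixed-integer nonlinear programming}, J. Glob. Optim. \textbf{64} (2016), 249--272.

\bibitem{lan}
G.~Lan, \emph{Complexity of stochastic dual dynamic programming}, Math. Program. \textbf{191} (2022), 717--754, arXiv:1912.07702.

\bibitem{li}
M.~Li and L.~N. Vicente, \emph{Inexact solution of NLP subproblems in MINLP}, J. Glob. Optim. \textbf{55} (2013), 877--899.

\bibitem{lojasiewicz}
S.~{\L}ojasiewicz, \emph{Ensembles semi-analytiques}, IH\'ES, Bures-sur-Yvette, 1965.

\bibitem{nesterov}
Yu. Nesterov, \emph{Introductory lectures on convex optimization}, Kluwer, Boston, 2004.

\bibitem{rivlin}
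T.~J. Rivlin, \emph{Chebyshev polynomials}, 2nd ed., Wiley, New York, 1990.

\bibitem{roytwarf}
N.~Roytwarf and Y.~Yomdin, \emph{Bernstein classes}, Ann. Inst. Fourier \textbf{47} (1997), 825--858.

\bibitem{tamm}
E.~Tamm and J.~Kronqvist, \emph{Separation, constraint qualifications, and cycling in outer approximation}, 2026, arXiv:2606.26897.

\bibitem{tawarmalani}
M.~Tawarmalani and N.~V. Sahinidis, \emph{A polyhedral branch-and-cut approach to global optimization}, Math. Program. \textbf{103} (2005), 225--249.

\bibitem{topkis}
D.~M. Topkis, \emph{A cutting-plane algorithm with linear and geometric rates of convergence}, J. Optim. Theory Appl. \textbf{36} (1982), 1--22.

\bibitem{westerlund}
T.~Westerlund and F.~Pettersson, \emph{An extended cutting plane method for solving convex MINLP problems}, Comput. Chem. Eng. \textbf{19} (1995), Suppl.~1, S131--S136.

\bibitem{wolfe}
P.~Wolfe, \emph{Convergence theory in nonlinear programming}, Integer and Nonlinear Programming (J.~Abadie, ed.), North-Holland, Amsterdam, 1970, pp.~1--36.

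\end{thebibliography}

\appendix
\section{Safeguarded outer approximation algorithm}\label{app:algorithm}
The parameters are the strength $\eta\in(0,1]$, the tolerance $\eps>0$ and the gap tolerance $\gamma>0$. Start with any set of cuts and with $\mathrm{UBD}=+\infty$. For $k=1,2,\dots$, perform the following steps.
\begin{enumerate}[1.]
    \item Solve the MILP subproblem, and stop if it is infeasible. Otherwise obtain a point $z^k\in\Lc$ that violates no cut by more than $\eta\eps/2$ and satisfies $f(z^k)\leq f^*$. Every exact optimal solution of the MILP subproblem qualifies.
    \item Call an NLP solver on NLP($y^k$). If it returns a solution that is accepted as feasible, replace $\mathrm{UBD}$ by the smaller of $\mathrm{UBD}$ and the value of that solution.
    \item Stop if $\mathrm{UBD}-f(z^k)\leq\gamma$.
    \item Add any cuts, for example gradient cuts at the point returned by the NLP solver.
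    \item For each $i$ with $g_i(z^k)\geq\eps$, check whether Step~4 added a cut $\ell$ for $g_i$ with $\ell(z^k)\geq\eta\,g_i(z^k)$. If it did not, add the ECP cut for $g_i$ at $z^k$.
\end{enumerate}
No cut is removed.

\end{document}
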